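# A series test for the speed of memoryless elitist search on strongly convex functions

Claude

*Autonomous unpublished manuscript*

We consider elitist searches in $\mathbb R^d$, $d\ge2$, which remember only their current point and mutate it by a random continuous map independent of the objective. The objectives are smooth and strongly convex, with bounded condition number. Under a doubling condition, we give a series test on the modulus of continuity which decides what speeds are attainable, with probability close to one, outside a set of minimizers of small measure. For Lipschitz mutations the critical number of steps for accuracy $\varepsilon$ is $\log^{d/(d-1)}(1/\varepsilon)$, whereas the worst case requires order $\log^2(1/\varepsilon)$. With modulus $t\log^\beta(1/t)$, geometric convergence is attainable in this sense exactly when $\beta>1/d$.

*Keywords:* Random search; Convergence rate; Lower bound; Modulus of continuity

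Ombach [8] proved convergence in probability for searches $X_t=T(X_{t-1},\mathbf Y_{t-1})$, his main assumptions being that $T$ is continuous in the state and lowers the objective in the mean. His theorem gives no rate. We determine how strong a rate can be added to it for one-point elitist searches on strongly convex functions. The obstacle is the continuity assumption itself. Such a search has nowhere to keep a step size except in the digits of its current point, and a modulus of continuity limits its ability to read those digits. The main result is Theorem 1, which consists of a lower bound and a matching example. Theorem 2, in Section 7, treats the worst case.

Homogeneous monotone searches that reach accuracy $\varepsilon$ in $O(\log^2(1/\varepsilon))$ steps are classical, see Refs. [6,10], and Tikhomirov [11] proved a lower bound of order $\log(1/\varepsilon)$ for symmetric searches. Dietzfelbinger, Rowe, Wegener and Woelfel [3] showed that the squared logarithm is optimal for one-dimensional blind search, where the step distribution does not depend on the position. We use their principle that a unit of probability has to be shared among the scales. For general Markov searches, Tarłowski [9] gave conditions under which the probability of improvement tends to zero. On the other hand, geometric convergence is possible if a step size is stored separately [2]. Our bounds require neither symmetry nor translation invariance. They show that, for most minimizers, Lipschitz dependence on the position lowers the exponent 2 in dimension three and higher, but not in the plane.

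The idea of coding a scale or a counter in the position comes from discrete problems [1,4], where continuity plays no role. Our counting of disjoint regions over many scales was suggested by the integral test of Jones and Makarov [5] and by the theory of mean porosity [7]. No result of these four papers is needed in the proofs.

**1.** Fix $d\ge2$ and $\kappa>1$, and put $I=[0,1)^d$. Closed Euclidean balls are denoted by $B(x,r)$. A *scheme* consists of a distribution $\mu_0$ on $\mathbb R^d$, a probability space $(\mathcal Y,\nu)$ and a measurable map $Q:\mathbb R^d\times\mathcal Y\to\mathbb R^d$. None of these depends on the objective $f$. The search is

$$X_t=T(X_{t-1},\mathbf Y_{t-1}),\qquad T(x,\mathbf y)=\begin{cases}Q(x,\mathbf y),&\text{if } f(Q(x,\mathbf y))<f(x),\\ x,&\text{otherwise,}\end{cases}\tag{1}$$

where $X_0,\mathbf Y_0,\mathbf Y_1,\dots$ are independent, $X_0$ has law $\mu_0$ and each $\mathbf Y_t$ has law $\nu$.

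Let $f$ be continuous with minimum $0$, attained on the set $A^*$. By Theorem 1 and Corollary 1 of Ref. [8], $\operatorname{dist}(X_t,A^*)\to0$ in probability under the following conditions:

(**A**) If $x_n\to x$, then $T(x_n,\cdot)\to T(x,\cdot)$ $\nu$-almost everywhere.

(**B**) $T(A^*\times\mathcal Y)\subset A^*$.

(**C**) $\int f(T(x,\mathbf y))\,\nu(\mathrm d\mathbf y)<f(x)$ for $x\notin A^*$.

(**D**) $f(T(x,\mathbf y))\le f(x)$ for all $x,\mathbf y$.

(**E**) $\mu_0$ is supported in a compact set of the form $\{f\le r\}$, $r>0$.

We quantify continuity at the level of the mutation $Q$. Call a sequence $\lambda=(\lambda_n)_{n\ge1}$ *moderate* if it is nondecreasing, $\lambda_1\ge1$, and $\lambda_{2n}/\lambda_n$ is bounded. Such a sequence grows at most polynomially. Consider the condition:

(**A**$_\lambda$) There is $L\ge1$ such that, for all $n\ge1$ and $\mathbf y\in\mathcal Y$,
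$$|x-x'|\le2^{-n}\ \Longrightarrow\ |Q(x,\mathbf y)-Q(x',\mathbf y)|\le L\lambda_n2^{-n}.$$

The choice $\lambda_n=1$ gives the Lipschitz condition, and $\lambda_n=n^\beta$ gives the modulus $t\log^\beta(1/t)$.

For $a\in I$ let $\mathcal F(a)$ be the set of $C^1$ functions on $\mathbb R^d$ with $f(a)=0$, $\nabla f(a)=0$ and

$$\langle\nabla f(x)-\nabla f(x'),x-x'\rangle\ge|x-x'|^2,\qquad|\nabla f(x)-\nabla f(x')|\le\kappa|x-x'|.\tag{2}$$

These functions satisfy

$$|x-a|\le|\nabla f(x)|\le\kappa|x-a|,\qquad|x-a|^2\le2f(x)\le\kappa|x-a|^2.\tag{3}$$

We measure speed by the hitting times $\tau_n=\inf\{t:|X_t-a|\le2^{-n}\}$.

**THEOREM 1.** *Let $\lambda$ and $M$ be moderate sequences, and consider the series*

$$\sum_{n=1}^\infty\frac1{\lambda_n^{\,d}\,M_n^{\,d-1}}.\tag{4}$$

(i) *Suppose that (4) diverges and that a scheme satisfies* (**A**$_\lambda$). *Then for Lebesgue almost every $a\in I$ there is $f\in\mathcal F(a)$ for which, almost surely,*
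$$\limsup_{n\to\infty}\frac{\tau_n}{nM_n}=\infty.$$

(ii) *Suppose that (4) converges. Then for every $\delta>0$ there are a scheme satisfying* (**A**$_\lambda$), *a constant $C$ and a set $E\subset I$ of measure at most $\delta$ such that, for all $a\in I\setminus E$ and all $f\in\mathcal F(a)$,*
$$\operatorname{Prob}(\tau_n\le CnM_n\text{ for all }n\ge1)\ge1-\delta.$$
*This scheme satisfies* (**A**)–(**E**) *for every continuous $f$ with minimum $0$, compact sublevel sets and level sets of measure zero.*

Call the time bound $nM_n$ *attainable* if the conclusion of (ii) holds. By Theorem 1 this happens if and only if (4) converges.

**COROLLARY 1.** *For Lipschitz schemes and $s\ge0$, the bound $n^{d/(d-1)}(\log_22n)^s$ is attainable if and only if $s>1/(d-1)$. Under* (**A**$_\lambda$) *with $\lambda$ moderate, geometric convergence, that is, the bound $n$, is attainable if and only if $\sum\lambda_n^{-d}<\infty$. For the modulus $t\log^\beta(1/t)$, $\beta\geq 0$, this means $\beta>1/d$.*

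Part (i) is proved in Sections 2–4 and part (ii) in Sections 5–6. Note that $\kappa$ may be arbitrarily close to $1$ in (i) and arbitrarily large in (ii). The scheme in (ii) depends on $\kappa$, and its constants are too large for practical use.

**2.** Let $\mathcal D_k$ be the family of half-open dyadic subcubes of $I$ with side $2^{-k}$. We call $k$ their *level*, and write $D_k(x)$ for the one containing $x$. We first construct objectives that reveal the digits of their minimizer only at close range.

**LEMMA 1.** *There are $R\ge4\sqrt d$ and functions $f_a\in\mathcal F(a)$, $a\in I$, jointly measurable in $a$ and $x$, with the following property. Let $c_k$ be the centre of $D_k(a)$ and $U_k(a)=B(c_k,R2^{-k})$. Then the restriction of $f_a$ to the complement of $U_k(a)$ depends only on $D_k(a)$.*

*Proof.* For $R\ge4\sqrt d$ the balls $U_k(a)$ decrease with $k$, and

$$B(a,R2^{-k-1})\subset U_k(a)\subset B(a,R2^{1-k}).\tag{5}$$

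Take a smooth $\chi$ equal to $1$ for $|x|\le1/2$ and to $0$ for $|x|\ge1$. Put

$$F_a(x)=\frac12|x-c_0|^2+\frac12\sum_{k\ge0}\chi\Big(\frac{2^k(x-c_k)}R\Big)\big(|x-c_{k+1}|^2-|x-c_k|^2\big).$$

The last bracket is affine. Its gradient is $O(2^{-k})$ and its size on $U_k(a)$ is $O(R4^{-k})$. Hence the series converges in $C^1$, and the Hessian of each term is $O(1/R)$. The Hessian of the $k$th term vanishes unless $R2^{-k-2}\le|x-a|\le R2^{1-k}$, which for given $x$ holds for at most four $k$. So every partial sum has Hessian within $C/R$ of the identity, where $C$ does not depend on $R$.

Near $a$, the partial sum over $k<n$ equals $\frac12|x-c_n|^2$. Therefore $F_a(a)=0$ and $\nabla F_a(a)=0$. For large $R$ the function $f_a=F_a/(1-C/R)$ satisfies (2). Outside $U_k(a)$ it involves only $c_0,\dots,c_k$. □

In Sections 2–4 the search is run on $f_a$. A random $a$ is always taken independent of $X_0$ and the $\mathbf Y_t$. Fix $\delta\in(0,1)$. The next lemma says that the search is unlikely to jump over a given range of scales.

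**LEMMA 2.** *There is a positive integer $m=m(d,\kappa,\delta)$ with the following property. Let $D\in\mathcal D_k$, and let $a$ be a random point of $D$ such that $D_{k+m}(a)$ is uniformly distributed among the subcubes of $D$ of level $k+m$. Put*
$$\sigma=\inf\{t:B(a,\sqrt\kappa\,|X_t-a|)\subset D\}.$$
*Then, with probability at least $1-\delta$, we have $|X_t-a|>2^{1-k-m}$ for all finite $t\le\sigma$.*

*Proof.* Let $0<l<m$. Write $Z_0=X_0$ and $Z_t=Q(X_{t-1},\mathbf Y_{t-1})$. Let $t_0\le\infty$ be the first index with $Z_{t_0}\in U_{k+l}(a)$. By Lemma 1, $t_0$ and $Z_{t_0}$ are determined by $D_{k+l}(a)$, $X_0$ and the $\mathbf Y_t$. A ball of radius $2^{1-k-m}$ meets at most $5^d$ cubes of level $k+m$, so

$$\operatorname{Prob}(t_0<\infty,\ |Z_{t_0}-a|\le2^{1-k-m})\le5^d2^{-(m-l)d}.$$

Also,

$$\operatorname{Prob}\big(B(a,\kappa R2^{1-k-l})\not\subset D\big)\le2d(2\kappa R+1)2^{-l}.$$

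Choose $l$ and then $m$ so that both bounds are at most $\delta/2$, and suppose that neither event occurs.

If $t_0<\infty$, then $f_a(X_{t_0})\le f_a(Z_{t_0})$. By (3) and (5) we get $\sqrt\kappa|X_{t_0}-a|\le\kappa R2^{1-k-l}$. Thus $\sigma\le t_0$ in all cases. Each $X_t$ with $t\le t_0$ either equals $Z_{t_0}$ or lies outside $U_{k+l}(a)$. Either way its distance from $a$ exceeds $2^{1-k-m}$. □

**3.** We now describe the cubes in which the search moves slowly. For $j\in\mathbb Z$ put

$$\pi_j(x)=\nu\{\mathbf y:2^{-j-1}<|Q(x,\mathbf y)-x|\le2^{-j}\},$$

and give each $D\in\mathcal D_j$ the weight $\omega(D)=2^{-j}\sup_D\pi_j$.

Let $D\in\mathcal D_k$, $J\ge k-1$ and $s\ge0$. A family $\mathcal C$ of dyadic subcubes of $D$, of levels at most $J$, is *admissible* if for every $x\in D$

$$\sum\big\{\omega(D_j(x)):\ k\le j\le J,\ D_j(x)\text{ is contained in no member of }\mathcal C\big\}\le s.\tag{6}$$

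Let $H_D^J(s)$ be the least sum of side lengths of an admissible family. This is a variant of the one-dimensional Hausdorff content of the set where the mean speed exceeds $s$. It is nonincreasing in $s$, nondecreasing in $J$, and zero for $J=k-1$. For $J\ge k$, by using either the family $\{D\}$ or a union of families for the children $D'$ of $D$, we obtain

$$H_D^J(s)\le2^{-k},\qquad H_D^J(s+\omega(D))\le\sum_{D'}H_{D'}^J(s).\tag{7}$$

Given an integer $N\ge1$, put

$$\theta=\frac{\delta2^{-m}}{\sqrt d+4},\qquad i=\Big\lceil\log_2\frac N\theta\Big\rceil,\qquad s_k=\frac{\theta2^{-k}}N.$$

A cube $D\in\mathcal D_k$ is *slow* if $H_D^{k+i}(s_k)\le\theta2^{-k}$. The search is *delayed at level $k$* if $\tau_{k+m}\ge\tau_k+N$. This includes the case $\tau_{k+m}=\infty$.

**LEMMA 3.** *If $D$ is slow and $a$ is as in Lemma 2, then the search is delayed at level $k$ with probability at least $1-2\delta$.*

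*Proof.* Condition on $a$, so that $\sigma$ is a stopping time, and suppose that $\sigma<\infty$. By (3), from time $\sigma$ on the search stays in a ball centred at $a$ and contained in $D$. Hence $\tau_k\le\sigma$, and all later moves have length at most $2^{-k}$.

Let $\mathcal C$ realize $H_D^{k+i}(s_k)$. Call a move from $x$ *covered* if its length lies in $(2^{-j-1},2^{-j}]$ for some $j\in[k,k+i]$ and $D_j(x)$ is contained in a member of $\mathcal C$. The covered moves belonging to a member of side $\ell$ all lie in a set of diameter $(\sqrt d+2)\ell$. By (6), uncovered moves contribute an expected length of at most $s_k+2^{-k-i}\le2s_k$ per step.

Projecting the path onto the line through $X_\sigma$ and $X_{\sigma+t}$, we see that $|X_{\sigma+t}-X_\sigma|$ is at most $(\sqrt d+2)\theta2^{-k}$ plus the total length of the uncovered moves between these times. Consequently the conditional expectation of $\max_{t\le N}|X_{\sigma+t}-X_\sigma|$ is at most

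$$(\sqrt d+2)\theta2^{-k}+2Ns_k=\delta2^{-k-m}.$$

So the probability that $\sigma<\infty$ and this maximum reaches $2^{-k-m}$ is at most $\delta$. Outside this event and the exceptional event of Lemma 2, we have $\tau_{k+m}\ge\sigma+N\ge\tau_k+N$, also when $\sigma=\infty$. □

Continuity has not been used so far. Assume now (**A**$_\lambda$). In this section and the next, $C$ and $n_0$ denote constants depending only on $d,\kappa,\delta,L,\lambda$. Put

$$\bar\pi_j=\pi_{j-1}+\pi_j+\pi_{j+1},\qquad G_j=\int_I\bar\pi_j\,\mathrm dx,\qquad\Gamma_n=\sum_{n/2\le j\le3n}G_j.$$

Then $\sum_j\bar\pi_j\le3$ at every point, and $\sum_jG_j\le3$.

Let $r=r(n)$ be the least integer with $2^r\ge8dL\lambda_{4n}$. For $n\ge n_0$ we have $r\le n$. Let $1\le j\le3n$ and $x'\in D_{j+r}(x)$. Dividing the segment $[x,x']$ into $d$ equal parts, we find that both $|x-x'|$ and $|Q(x,\mathbf y)-Q(x',\mathbf y)|$ are at most $2^{-j-3}$. The lengths of the proposed steps at $x$ and $x'$ thus differ by at most $2^{-j-2}$, and so

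$$\pi_j(x)\le\bar\pi_j(x')\qquad\text{for all }x'\in D_{j+r}(x).\tag{8}$$

**LEMMA 4.** *Let $\phi_k$ be the total volume of the cubes in $\mathcal D_k$ that are not slow. If $n\ge n_0$ and $N\le\theta2^n$, then*
$$\sum_{k=n}^{2n-1}\phi_k\le\delta n+CN^{d-1}\lambda_n^d\,\Gamma_n.$$

*Proof.* Note that $i\le n$. For $1\le j\le3n$ and $D\in\mathcal D_j$, inequality (8) gives $\sup_D\pi_j\le2^{(j+r)d}\int_D\bar\pi_j$. Hence

$$V_j:=\sum_{D\in\mathcal D_j}2^{-j}\omega(D)\le C\lambda_n^d\,2^{j(d-2)}G_j.\tag{9}$$

For a fixed $J$ write $S_k(s)=\sum_{D\in\mathcal D_k}H_D^J(s)$. Integrating (7) and summing over $D$, we get

$$\int_s^\infty S_k\le V_k+\int_s^\infty S_{k+1}\quad(k\le J),\qquad S_{J+1}=0.\tag{10}$$

If $J\ge k+i$, then $S_k(s_k)\ge2^{kd}\phi_k\cdot\theta2^{-k}$, so that

$$\frac{\theta^2}N\,2^{k(d-2)}\phi_k\le\int_0^{s_k}S_k.\tag{11}$$

Let $d\ge3$, and take $J=k+i$. From (9)–(11),

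$$\phi_k\le CN\lambda_n^d\sum_{j=0}^i2^{j(d-2)}G_{k+j}.$$

Summing over $k$ and using $2^i\le2N/\theta$ proves the claim.

For $d=2$ this argument would lose a factor $\log N$, so we telescope instead. Take $J=3n$ and $A_k=\int_0^\infty S_k$. Fix an integer $q$ with $2^{-q}\le\delta\theta$, and let $n_0\ge2q$. Since $S_{k-q}\le2^{k-q}$ by (7), inequality (10) yields

$$A_{k-q}\le s_k2^{k-q}+\int_{s_k}^\infty S_k+\sum_{j=k-q}^{k-1}V_j.$$

Together with (11) this gives

$$\frac{\theta^2}N\phi_k\le A_k-A_{k-q}+\frac{\delta\theta^2}N+\sum_{j=k-q}^{k-1}V_j.$$

Sum over $n\le k<2n$. The differences add up to at most $A_{2n-q}+\dots+A_{2n-1}$, and each of these $q$ terms is at most $C\lambda_n^2\Gamma_n$ by (9) and (10). The sums of the $V_j$ add up to at most $Cq\lambda_n^2\Gamma_n$. □

**4.** *Proof of Theorem* 1(i). Let $a$ be uniform on $I$, and let $n\ge\max(n_0,m)$ and $N\le\theta2^n$. Conditioning on $D_k(a)$ and applying Lemma 3, we see that the search fails to be delayed at level $k$ with probability at most $2\delta+\phi_k$.

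If it is delayed at half of the levels in $[n,2n)$, then at least $n/(2m)$ of these levels are congruent modulo $m$, and so $\tau_{3n}\ge nN/(2m)$. Lemma 4 and Markov's inequality therefore give

$$\operatorname{Prob}\Big(\tau_{3n}<\frac{nN}{2m}\Big)\le6\delta+C\,\frac{N^{d-1}\lambda_n^d\,\Gamma_n}n.\tag{12}$$

Let $n$ run through the powers of two. Each $G_j$ occurs in at most three of the corresponding $\Gamma_n$, so these have a finite sum. By Cauchy condensation, the numbers $n\lambda_n^{-d}M_n^{1-d}$ have an infinite sum. Hence $M_n^{d-1}\lambda_n^d\Gamma_n/n\to0$ along a subsequence.

Fix $K\ge1$ and apply (12) along this subsequence with $N=\lceil7mKM_{3n}\rceil$. This is allowed for large $n$, because $M$ grows at most polynomially. Since $M_{3n}/M_n$ is bounded, we obtain

$$\operatorname{Prob}(\tau_n\le KnM_n\text{ for all }n)\le6\delta.$$

The functions $f_a$ do not depend on $\delta$, so this probability is zero for every $K$. Thus $\sup_n\tau_n/(nM_n)=\infty$ almost surely. As $\tau_n$ is nondecreasing, the upper limit is infinite too. Fubini's theorem gives the assertion for almost every $a$. □

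**5.** For part (ii) we first describe a descent procedure that has memory, but makes short steps near a sparse family of lines. In Section 6 its memory will be stored in the position.

Let $M_*$ be a large constant, and replace each $M_k$ by the least power of two not smaller than $M_*M_k$. This affects neither (4) nor the assertion. Put $h_k=2^{-k}/M_k$. The ratios $h_k/h_{k+1}$ are powers of two lying in an interval $[2,b]$, where $b$ does not depend on $M_*$. Put

$$\alpha=\frac1{4\kappa},\qquad K=100\kappa^2,\qquad\eta=\frac1{6\kappa K}.$$

Fix $W$ large in terms of $d$ and $\kappa$, and let

$$\mathcal W=\{u\in\mathbb Z^d:\ \big||u|-W\big|\le\sqrt d\},\qquad\ell_k=W2^{-k}.$$

Let $k_0$ be an integer with $K\ell_{k_0}\le1$. Up to the end of Lemma 6, constants $C,C_1$ depend only on $d,\kappa,b$.

**The Procedure.** It keeps a level $k$, a vertex $p\in2^{-k}\mathbb Z^d$ and a position $z\in h_k\mathbb Z^d$. Initially $k=k_0$ and $z=p=(2,\dots,2)$. It repeats the following.

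1. *Measurement.* For each $e\in\mathcal W$, in a fixed order, make one step $z\mapsto z+h_kw$, where $w$ is any integer vector within $2+\sqrt d$ of $e$ or of $-e$. Then choose, by a fixed rule applied to the list of these $w$, a unit vector $v$ with $\langle v,w\rangle\le1$ for all of them. If there is none, take a fixed unit vector.
2. *Adjustment.* If there was a preceding measurement and its outcome differs from $v$ by at least $\eta$, increase $k$ by one.
3. *Travel.* Choose, by a fixed rule applied to $v$, a vector $u\in\mathcal W$ with $|\langle u,v\rangle+\alpha W|\le\sqrt d$. Go from the present position $z_0$ to $p'=p+2^{-k}u$ in $M_k$ steps, through the points $z_0+(j/M_k)(p'-z_0)$ rounded to $h_k\mathbb Z^d$. Replace $p$ by $p'$.

The vector $u$ exists because $d\ge2$: round a vector of length $W$ whose inner product with $v$ is $-\alpha W$. The only freedom in the procedure is the choice of the $w$.

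A *station* is a reachable state of the procedure between two steps. Operations that do not move $z$ are counted with the preceding step. A station records $k,p,z$, the last outcome $v$, and either the $w$ chosen so far in the current measurement, or $z_0$ and the number of travel steps made. We write $k(s)$ and $z(s)$ for the level and position of $s$. The *successors* of $s$ are the stations reachable from it in one step.

During a measurement and at the start of a travel we have $|z-p|\le C_1h_k$. We require $M_*\ge8\kappa(C_1+1)$. Then every travel step is within $(1+\sqrt d)h_k$ of $h_ku$, so the positions within one travel are distinct. The following properties of the stations of level $k$ result.

(**s**1) At most $CM_k$ of them have a given vertex, and at most $C$ have a given position.

(**s**2) The position of each is within $C2^{-k}$ of its vertex $p$, and within $Ch_k$ of a line $p+\mathbb Ru$ with $u\in\mathcal W$.

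(**s**3) Each has between $1$ and $C$ successors. These have level $k$ or $k+1$, and their positions are within $Ch_k$ of its own.

Say that $x$ *represents* $s$ if $|x-z(s)|\le h_{k(s)}/4$. A *run* for $f$ is a finite sequence of stations, beginning with the initial one and passing each time to a successor, together with representatives along which $f$ strictly decreases.

**LEMMA 5.** *Let $a\in I$ and $f\in\mathcal F(a)$. Every run has the following properties.*

(a) *Its last station has a successor all of whose representatives extend the run.*

(b) *Its stations of level $k>k_0$ satisfy $|z(s)-a|\le C2^{-k}$.*

(c) *It has at most $CM_k$ stations of each level $k>k_0$, and at most $C4^{k_0}M_{k_0}$ of level $k_0$.*

*Proof.* Write $g=\nabla f/|\nabla f|$. By (2) and (3), for $x,p\ne a$,

$$|g(x)-g(p)|\le2\kappa\,|x-p|/|p-a|.\tag{13}$$

Consider first a measurement at a vertex with $|p-a|\ge\ell_k$. All representatives involved lie in $B(p,(C_1+1)h_k)$, where $|g-g(p)|\le1/(4W)$ by (13). The step between two representatives is $h_k(w+\epsilon)$, with $|\epsilon|\le1/2$ and $|w|\le2W$. By the mean value theorem, it decreases $f$ if $\langle g(p),w\rangle<-1$, and it can do so only if $\langle g(p),w\rangle\le1$.

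Given $e$, choose the sign so that $\langle g(p),\pm e\rangle\le0$, and round $\pm e-(2+\sqrt d/2)g(p)$ to an integer vector $w$. This $w$ is allowed and $\langle g(p),w\rangle\le-2$. So (a) holds throughout the measurement.

When the measurement is complete, both $g(p)$ and $v$ have inner product at most $1$ with every chosen $w$. Suppose that $v\ne g(p)$, and let $e_0$ be the unit vector in the direction of $v-g(p)$. Then

$$\langle v,e_0\rangle=\langle g(p),-e_0\rangle=\tfrac12|v-g(p)|.$$

Some chosen $w$ is within $2+2\sqrt d$ of $We_0$ or of $-We_0$. In either case $\frac12W|v-g(p)|\le3+2\sqrt d$. As $W$ is large, $|v-g(p)|\le\eta/4$.

We now show by induction that every travel begins with

$$|p-a|\ge K\ell_k,\qquad|v-g(p)|\le\eta/4.\tag{14}$$

For the first travel this follows from the choice of $k_0$. Assume (14). All representatives involved in the travel lie in $B(p,3\ell_k)$, where $|g-v|\le6\kappa/K+\eta/4\le\alpha/4$. As $W$ is large, on this ball

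$$-2\alpha|u|\le\langle g,u\rangle\le-\alpha W/2<-(2+\sqrt d).$$

Every step between representatives is within $(2+\sqrt d)h_k$ of $h_ku$, so it decreases $f$. Thus (a) holds throughout the travel. Since $|\nabla f|\ge2\ell_k$ on this ball, we also have

$$f(p')\le f(p)-\alpha\ell_k^2.\tag{15}$$

Put $\Delta=p'-p$, so that $\ell_k/2\le|\Delta|\le2\ell_k$. By (2),

$$\begin{aligned}|\nabla f(p')|\,\langle g(p')-g(p),\Delta\rangle&=\langle\nabla f(p')-\nabla f(p),\Delta\rangle+\big(|\nabla f(p)|-|\nabla f(p')|\big)\langle g(p),\Delta\rangle\\&\ge(1-2\alpha\kappa)|\Delta|^2=\tfrac12|\Delta|^2.\end{aligned}$$

Combining this with (3) and (13), we get

$$\frac{\ell_k}{4\kappa|p'-a|}\le|g(p')-g(p)|\le\frac{4\kappa\ell_k}{|p'-a|}.\tag{16}$$

As $|p'-a|\ge(K-2)\ell_k$, the measurement at $p'$ again has error at most $\eta/4$. If the level is then kept, we have $|g(p')-g(p)|\le3\eta/2$, and (16) gives $|p'-a|\ge K\ell_k$. If the level is increased, we have $|p'-a|\ge(K-2)\ell_k\ge K\ell_{k+1}$. This proves (14), and with it (a).

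When the level is increased we also have $|g(p')-g(p)|\ge\eta/2$, so $|p'-a|\le8\kappa\ell_k/\eta$ by (16). Hence $f\le C4^{-k}$ at the first vertex of each level $k>k_0$, while $f\le C$ at the initial vertex. Now (b) and (c) follow from (15), (3) and (**s**2). □

**6.** Stations must occupy separate places. For distant levels we achieve this arithmetically, by moving each station off the dyadic hyperplanes near which the finer stations lie.

**LEMMA 6.** *If $M_*$ is large enough, there are $\gamma\in(0,1)$, independent of $k_0$, and points $c(s)$ with $|c(s)-z(s)|\le h_{k(s)}/8$, such that any two distinct stations $s',s$ of levels $j\le k$ satisfy*
$$|c(s)-c(s')|\ge\gamma\min(h_j,2^{-k}).$$

*Proof.* For each $u\in\mathcal W$ fix a nonzero integer vector $\xi_u$ orthogonal to $u$. Fix $\zeta\in\mathbb Z^d$ such that all $\langle\xi_u,\zeta\rangle$ are nonzero. Let $P$ be a large odd prime dividing none of these numbers.

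Treat the stations level by level, and within each level in some enumeration. For $s$ of level $k$ choose

$$c(s)=z(s)+h_k\,\iota\,\zeta/P,\qquad\iota\in\mathbb Z,\quad1\le\iota\le P/(8|\zeta|),$$

different from all points $c(s')$ already chosen at levels $j\in[k-\sqrt P,k]$. A coincidence forces $|z(s')-z(s)|\le h_j/4$, which determines $z(s')$ for each $j$. By (**s**1), at most $C(\sqrt P+1)$ values of $\iota$ are forbidden. So the choice is possible for large $P$.

If $k-j\le\sqrt P$, then $c(s)$ and $c(s')$ are distinct points of $(h_k/P)\mathbb Z^d$. Their distance is at least $h_jb^{-\sqrt P}/P$.

Let $k-j>\sqrt P$, and put $\mu=\min(h_j,2^{-k})$. Take $\xi=\xi_u$, with $u$ given by (**s**2) for $s$. Then $\langle\xi,c(s)\rangle$ is within $Ch_k$ of $2^{-k}\mathbb Z\subset\mu\mathbb Z$. On the other hand, $h_j/\mu$ is a power of two, so $\langle\xi,c(s')\rangle/\mu$ is a fraction with denominator exactly $P$. Hence $\langle\xi,c(s')\rangle$ is at distance at least $\mu/P$ from $\mu\mathbb Z$.

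Finally, $h_k/\mu\le\max(2^{-\sqrt P},1/M_*)$. Choosing first $P$ and then $M_*$ large, we get $Ch_k\le\mu/(2P)$. Therefore $|c(s)-c(s')|\ge\mu/(2P|\xi|)$. □

*Proof of Theorem* 1(ii). Fix $M_*$ and $\gamma$ as in Lemma 6. Constants may now depend on them. For a station $s$ of level $k$ put $\rho_k=\gamma h_k/(8\lambda_k)$. Call $B(c(s),\rho_k)$ its *zone* and $B(c(s),\rho_k/2)$ its *core*. Every point of the core represents $s$.

Zones of one level are disjoint by Lemma 6. Call $s$ *clear* if its zone meets no zone of a smaller level. The zones of clear stations are then pairwise disjoint, and all stations of level $k_0$ are clear.

Suppose that a station $s$ of level $k$ on a run for $f\in\mathcal F(a)$ is not clear. Then its zone meets that of some $s'$ of level $j<k$, so

$$\gamma\min(h_j,2^{-k})\le2\rho_j<\gamma h_j.$$

Thus $2^{-k}\le2\rho_j/\gamma$, and Lemma 5(b) gives $|a-c(s')|\le C_2\rho_j$ for a constant $C_2$. Let $E$ be the intersection of $I$ with the union of the balls $B(c(s'),C_2\rho_{k(s')})$ over all stations $s'$. For $a\in I\setminus E$, every station on every run is clear. By (**s**1) and (**s**2), the measure of $E$ is at most

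$$C\sum_{j\ge k_0}2^{jd}M_j\rho_j^d\le C\sum_{j\ge k_0}\frac1{\lambda_j^dM_j^{d-1}},$$

with $C$ independent of $k_0$. Fix $k_0$ so that this is at most $\delta$. From now on constants may depend on $k_0$ as well.

We define the scheme. Let $X_0=c(s_0)$, where $s_0$ is the initial station. Let $\chi_s$ be the radial function that equals $1$ on the core of $s$, vanishes outside its zone, and is affine in the radius in between. Let $q_s(\mathbf y)$ be a uniform point in the core of a uniformly chosen successor of $s$. One uniform number and one uniform point of the unit ball generate all the $q_s$. With probability $\epsilon\in(0,1/2]$, let $Q(x,\mathbf y)$ be a standard Gaussian point that does not depend on $x$. Otherwise let

$$Q(x,\mathbf y)=x+\sum_{s\text{ clear}}\chi_s(x)\,(q_s(\mathbf y)-x).\tag{17}$$

By (**s**3), a summand of level $k$ is bounded by $Ch_k$ and has Lipschitz constant at most $1+Ch_k/\rho_k\le C\lambda_k$. Let $|x-x'|\le2^{-n}$. The increment of the summand between these points is at most $C\lambda_n2^{-n}$, by the Lipschitz bound if $k\le n$ and by the bound on its size if $k>n$. At most two summands are nonzero at $x$ or $x'$. This proves (**A**$_\lambda$).

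Let $f$ be as in the last sentence of the theorem. Apart from a possible atom at $x$, the law of $Q(x,\cdot)$ is absolutely continuous. So for almost every $\mathbf y$, either $Q(x,\mathbf y)=x$ or $f(Q(x,\mathbf y))\ne f(x)$. In both cases $T(\cdot,\mathbf y)$ is continuous at $x$, which gives (**A**). Conditions (**B**), (**D**) and (**E**) are immediate. The Gaussian proposals give (**C**).

Now let $a\in I\setminus E$ and $f\in\mathcal F(a)$. Let $\tilde X$ be the chain that uses the same noise but ignores all Gaussian proposals. On the core of a clear station $s$, formula (17) reduces to $q_s(\mathbf y)$. By induction, the successive distinct positions of $\tilde X$ lie in cores of clear stations and form a run.

By Lemma 5(a) and (**s**3), at each time $\tilde X$ moves with conditional probability at least $1/C$. Its waiting times are therefore dominated by independent geometric variables whose law depends on neither $f$ nor $\epsilon$. By the strong law of large numbers there is $C_3$ such that, with probability at least $1-\delta/2$, the $j$th move occurs by time $C_3j$ for every $j$. By Lemma 5(c), level $k$ is reached within $CkM_k$ moves. By Lemma 5(b), level $n+C$ suffices for accuracy $2^{-n}$. Since $M$ is moderate, $\tilde X$ satisfies the required bound with probability at least $1-\delta/2$.

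It remains to compare the two chains. The expected time that $\tilde X$ spends at level $k$ is at most $CM_k$. At each such time, by (3) and Lemma 5(b), an improving Gaussian proposal occurs with probability at most $C\epsilon2^{-kd}$. Hence $X$ and $\tilde X$ ever differ with probability at most $C\epsilon\sum_kM_k2^{-kd}$. The series converges, so this is at most $\delta/2$ for small $\epsilon$. □

**7.** The exceptional set in Theorem 1(ii) cannot in general be removed. The next result shows that it must be nonempty whenever $M_n\log(2\lambda_n)=o(n)$.

**THEOREM 2.** *Let $\lambda$ be moderate, $L\ge1$ and $\delta\in(0,1)$. There are $c>0$ and $n_0$, depending only on $d,\kappa,\delta,L,\lambda$, with the following property. For every $n\ge n_0$ and every scheme satisfying* (**A**$_\lambda$) *with constant $L$, there are $a\in I$ and $f\in\mathcal F(a)$ such that*
$$\operatorname{Prob}\Big(\tau_n\ge\frac{c\,n^2}{\log(2\lambda_n)}\Big)\ge1-\delta.$$

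*Proof.* We return to the notation of Sections 2–3. Let $n$ be large and $r=r(n)$, so that $r\le C\log(2\lambda_n)$. Put

$$\varrho=6r/n,\qquad N=\lfloor\theta/(4\varrho)\rfloor\ge\theta/(8\varrho).$$

Call $D\in\mathcal D_k$ *loaded* if $\pi_j(x)>(j-k+1)\varrho$ for some $x\in D$ and $j\ge k$. If $D$ is not loaded, then for all $x\in D$

$$\sum_{j\ge k}\omega(D_j(x))\le4\varrho2^{-k}\le s_k.$$

So the empty family is admissible and $D$ is slow.

We descend through the dyadic cubes, starting from any cube of level $n$ and stopping once the level is at least $2n$. From a loaded cube of level $k$ we make a *forced* move to $D_{j+r}(x)$, for a fixed pair $x,j$ as in the definition. From any other cube we make a *free* move to a uniformly chosen subcube of level $k+m$. Let $a$ be the centre of the final cube.

In a forced move $j-k+1<1/\varrho\le n$, so $j\le3n$. By (8), $\bar\pi_j(a)>(j-k+1)\varrho$. Different forced moves have different $j$, and $\sum_j\bar\pi_j(a)\le3$. The number of levels used by forced moves is therefore

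$$\sum(j-k+r)\le r\sum(j-k+1)\le3r/\varrho=n/2.$$

Hence there are always at least $\lceil n/(2m)\rceil$ free moves.

Apply Lemma 3 to each of the first $\lceil n/(2m)\rceil$ free moves, conditionally on the descent preceding it. By Markov's inequality, with probability at least $1-4\delta$ the search on $f_a$ is delayed at the starting levels of at least half of them. These levels are at least $m$ apart, so on this event

$$\tau_{3n}\ge\frac{nN}{4m}\ge\frac{c\,n^2}{\log(2\lambda_n)}.$$

The same probability bound holds for some fixed value of $a$. It remains to replace $\delta$ by $\delta/4$ and $n$ by $\lfloor n/3\rfloor$. □

For Lipschitz schemes the order $n^2$ is attained by the classical construction, compare Refs. [3,6,10]. Take $X_0=0$ and $Q(x,\mathbf y)=x+\mathbf y$, where $\mathbf y$ is uniform in $B(0,2^{-j})$ and $j$ is uniform in $\{-C,\dots,n\}$. By (3), before time $\tau_n$ each step halves $f$ with probability at least $c/n$. Hence the mean of $\tau_n$ is $O(n^2)$, uniformly over $a\in I$ and $f\in\mathcal F(a)$. Thus Lipschitz dependence on the position does not improve the order of the worst case in any dimension $d\ge2$, although outside a small set of minimizers it brings the critical exponent to $d/(d-1)$.
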